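\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rd}{\,\mathrm d}

\begin{document}

\title{Bayes-Optimal Nonconvex Penalized Generalized Linear Models with Correlated and Grouped Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding iterations can fit a generalized linear model with almost any penalty. This leaves open which penalty to use, and how close penalized estimation can come to the best of all estimators. We show that there is asymptotically no gap when the predictors are Gaussian and their number is at most proportional to the sample size: the global minimizer of an explicit penalized criterion converges to the posterior mean. The covariance of the predictors is arbitrary. The prior is arbitrary provided the signal strength concentrates, and the likelihood need not be log-concave. Sample sizes at which the Bayes risk jumps are excluded. For logistic regression with independent groups, the estimator is a norm-constrained fit with a convex loss and a group-separable penalty. For spike-and-slab groups, its thresholding rule is a smoothed hard-ridge rule. Both the radius and the penalty can be selected by the training criterion, without cross-validation.
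\end{abstract}

\section{Introduction}

Penalized likelihood is the usual way to fit a high-dimensional generalized linear model (GLM). She (2012) associated a penalty with every thresholding rule $\Theta$ and gave one descent algorithm for all the resulting problems, convex or not, with grouped predictors. Having so many penalties available raises the question of which to choose. That paper addressed it by simulations in logistic regression, which favored the nonconvex hard-ridge penalty, and it proposed a modified cross-validation for tuning.

The question has a natural benchmark. If the coefficients are drawn from a distribution $\pi$, no estimator has smaller quadratic risk than the posterior mean. We ask whether one can reach this benchmark by minimizing a sum of losses over the observations plus a penalty that does not depend on the data. We want an answer with the following scope.
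\emph{
\begin{enumerate}
\item The dimension is comparable to the sample size, and the predictors may be highly collinear.
\item The coefficients may be sparse, grouped, discrete or dependent.
\item The response may be binary, a count or heavy-tailed.
\item The conclusion concerns the global minimizer of the criterion.
\end{enumerate}}

Earlier work is most complete for convex criteria. Bean et al.\ (2013) found the optimal loss for unpenalized regression by inverting a Moreau envelope. Advani and Ganguli (2016) applied the same inversion to the loss and the penalty of a GLM. They argued heuristically that it gives the Bayes risk when the prior and the likelihood are log-concave, and they left sparse priors as a future direction. Aubin et al.\ (2020) obtained a Bayes-optimal convex classifier for a Gaussian prior. Without log-concavity, convex penalized least squares is in general suboptimal (Celentano and Montanari, 2022; Tan et al., 2026). The Bayes risk itself is known for i.i.d.\ coefficients and uncorrelated predictors (Barbier et al., 2019).

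Less is known for nonconvex criteria. In Gaussian denoising, every posterior mean is a penalized least-squares estimate (Gribonval, 2011). For GLMs, Vilucchio et al.\ (2025) characterize global minimizers of separable criteria under stability conditions on an auxiliary saddle point, and Liu et al.\ (2026) analyze nonconvex M-estimators through message passing. The criterion used here is a form of the Thouless--Anderson--Palmer (TAP) free energy (Krzakala et al., 2014). For the linear model with a product prior, Celentano et al.\ (2023) showed that a \emph{local} minimizer of this free energy gives the posterior marginals, and they proved global convexity in restricted regimes. Its global optimum has been analyzed for the linear model with a uniform spherical prior (Qiu and Sen, 2023; Yu and Liu, 2025). To our knowledge, no published result shows that a global minimizer attains the Bayes risk in logistic regression for general sparse priors, even with uncorrelated predictors.

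This paper gives a positive answer covering points 1--4. The formulas for the loss and the penalty are essentially those of the works above. Our contribution is to identify the global minimizer. The proof uses neither a replica formula nor message passing, and so it needs no independence among coefficients or predictors. Its main step shows that the error of any near-minimizer is almost orthogonal to an estimator computed from a subsample. This is an approximate form of the property that characterizes a conditional mean.

Section 2 defines the criterion, states the main theorem and gives examples. Section 3 reduces the criterion to a group-separable penalty and derives the thresholding rule. Section 4 treats selection of the penalty. The proofs are in the appendices.

\section{Attaining the Bayes Risk by Penalized Estimation}

Consider a sequence of models indexed by $n$, with dimension $p\le C_0n$. The coefficient vector $\beta\in\R^p$ has law $\pi$. The predictors $x_1,x_2,\dots$ are i.i.d.\ $N(0,\Sigma)$ and independent of $\beta$, with $\Sigma$ positive definite. Both $\pi$ and $\Sigma$ may change with $n$. Given $\beta$ and the predictors, the responses are independent, and $y_i$ has density $f(\cdot\,|\,x_i^T\beta)$ with respect to a $\sigma$-finite measure $\mu$. The function $f$ is fixed.

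Errors are measured in the prediction norm $\|b\|^2=b^T\Sigma b$. Let $\beta_k^*$ be the posterior mean given the first $k$ observations, and let $R_k=\E\|\beta-\beta^*_k\|^2$. We observe $n$ pairs and write $\beta^*=\beta_n^*$. Throughout, $\zeta$ is a standard normal variable. We make three assumptions.
\begin{itemize}
\item[(A1)] $\E\|\beta\|^2=1$, and $\|\beta\|\to1$ in probability.
\item[(A2)] If $y\sim f(\cdot\,|\,\zeta)$, then $\E[\zeta\,|\,y]$ is not almost surely zero. For every $\eta>0$ there are $L<\infty$ and a positive measurable $\bar f\ge f$ such that each $\log\bar f(y\,|\,\cdot)$ is $L$-Lipschitz and
\[
\int\E\bar f(y\,|\,\zeta)\,\mu(\mathrm dy)\le e^\eta .
\]
\item[(A3)] $\lim_{\epsilon\downarrow0}\limsup_{n}\,(R_{n-\lfloor\epsilon n\rfloor}-R_{n+\lfloor\epsilon n\rfloor})=0$.
\end{itemize}
The value $1$ in (A1) is a normalization, since the signal strength can be absorbed in $f$. Assumption (A2) is verified for the common models in Section 2.2.

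Assumption (A3) says that the Bayes risk does not jump at the given sample size. It holds at most sample sizes for every prior. Indeed, $R_k$ is nonincreasing and lies in $[0,1]$. By the one-dimensional covering lemma, for any $M>0$ at most $4p/M$ integers $n$ satisfy $R_{n-k}-R_{n+k}>Mk/p$ for some $k$.

\subsection{The criterion}

Fix a small $\lambda>0$, and take $\bar f$ and $L$ from (A2) with $\eta=\lambda^2$. If $\log f$ is itself Lipschitz, take $\bar f=f$. For $v\in[0,1]$ and $r\ge0$, define
\begin{align}
\ell_v(y,z)&=\max_{|u|\le L}\Big\{-\log\E\big[\bar f(y\,|\,z+\sqrt v\zeta)\,e^{-u\sqrt v\zeta}\big]\Big\},\label{loss}\\
P_r(m)&=\sup_{h\in\R^p}\Big\{-\log\int e^{h^T(b-m)-r\|b-m\|^2/2}\,\pi(\mathrm db)\Big\}.\label{pen}
\end{align}
The loss depends only on the likelihood, and $\ell_0=-\log\bar f$. The penalty depends only on $\pi$ and $\Sigma$. For $\|m\|\le1$, put $v=1-\|m\|^2$ and
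\begin{equation}\label{crit}
F(m)=\sum_{i=1}^n\ell_v(y_i,x_i^Tm)+\sup_{0\le r\le(L+1)^2n}\Big\{P_r(m)-\frac{rv}2\Big\}.
\end{equation}
Thus the smoothing level $v$ and the penalty level $r$ are determined by $m$. We add a small ridge term to break near-ties in favor of the shorter vector.

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $\hat\beta_\lambda$ be any estimator in the ball $\{\|m\|\le1\}$ at which $F(m)+\lambda n\|m\|^2$ is within $\lambda^2n$ of its infimum over that ball. Then
\begin{equation}\label{concl}
\lim_{\lambda\downarrow0}\limsup_{n\to\infty}\E\|\hat\beta_\lambda-\beta^*\|^2=0 .
\end{equation}
Equivalently, the excess risk $\E\|\hat\beta_\lambda-\beta\|^2-R_n$ vanishes in the same limit.
\end{theorem}

The proof is in Appendix A. The theorem places no condition on the eigenvalues of $\Sigma$ or on the dependence among the coefficients.

\subsection{Concrete examples}

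In each example the response is stochastically increasing in the linear predictor $\xi$ and is not independent of it. This gives the first part of (A2).

\begin{example}[Binomial GLM]
Let $\log f(y\,|\,\xi)=y(s\xi+s_0)-\log(1+e^{s\xi+s_0})$ for $y\in\{0,1\}$, with $s>0$. This function is $s$-Lipschitz, so we take $\bar f=f$. The same holds for any nondegenerate natural exponential family with bounded responses.
\end{example}

\begin{example}[Gaussian, Poisson and probit]
Suppose $f$ is continuously differentiable in $\xi$, with Fisher information $\mathcal I(\xi)\le Ce^{C|\xi|}$. Set $\bar f(y\,|\,\xi)=\sup_tf(y\,|\,t)e^{-L|t-\xi|}$, and discard any $y$ for which $f(y\,|\,\cdot)\equiv0$. A supremum is at most the value at $0$ plus the total variation. Hence
\[
\int\bar f(y\,|\,\xi)\,\mu(\mathrm dy)\le e^{L|\xi|}\Big\{1+\int\big(\sqrt{\mathcal I(t)}+L\big)e^{-L|t|}\rd t\Big\},
\]
which has finite Gaussian expectation for large $L$. As $L\to\infty$ we have $\bar f\downarrow f$ for almost every $y$, so (A2) follows by dominated convergence. For Gaussian errors, $-\log\bar f$ is the Huber loss up to a constant.
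\end{example}

\begin{example}[Irregular likelihoods]
Logistic regression with labels flipped at a rate below $1/2$ has a Lipschitz log-likelihood that is not concave. So does linear regression with Student or Cauchy errors. In these cases $\bar f=f$. For noiseless labels $y=\operatorname{sgn}\xi$, take $\bar f(y\,|\,\xi)=\exp\{L\min(y\xi,0)\}$.
\end{example}

\section{Penalty Design for Grouped Predictors}

For logistic regression, the supremum over $r$ in \eqref{crit} can be replaced by an explicit value. More generally, assume the following.
\begin{itemize}
\item[(A4)] For every $y$, the function $\phi=-\log f(y\,|\,\cdot)$ is $C^2$, with $|\phi'|\le L$ and $0<\phi''\le L$.
\end{itemize}
Take $\bar f=f$ and write $f_v(y\,|\,\omega)=\E f(y\,|\,\omega+\sqrt v\zeta)$. Define the averaged Fisher information
\[
J(q)=\E\big[\{\partial_\omega\log f_{1-q}(y\,|\,\omega)\}^2\big],\qquad \omega\sim N(0,q),\quad y\sim f_{1-q}(\cdot\,|\,\omega).
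\]
For each $q\in[0,1]$, consider the norm-constrained problem
\begin{equation}\label{sphere}
\min_{\|m\|^2=q}\ \sum_{i=1}^n\ell_{1-q}(y_i,x_i^Tm)+P_{nJ(q)}(m).
\end{equation}
We compare different radii through
\[
\tilde F(m)=\sum_{i=1}^n\ell_{1-q}(y_i,x_i^Tm)+P_{nJ(q)}(m)-\frac n2(1-q)J(q),\qquad q=\|m\|^2 .
\]

\begin{theorem}\label{sep}
Under (A1)--(A4), Theorem \ref{main} holds with $\tilde F$ in place of $F$.
\end{theorem}

In words, one solves \eqref{sphere} along a path of radii. One then picks the radius that minimizes the attained value plus $\lambda nq-n(1-q)J(q)/2$. The loss in \eqref{sphere} is convex. So is $P_r(m)+r\|m\|^2/2$, which differs from the penalty by a constant on the constraint set. The posterior mean is therefore approximated by minimizing a convex function under one quadratic equality constraint.

Now suppose the predictors form $K$ groups, $\Sigma$ is block diagonal and $\pi=\pi_1\otimes\cdots\otimes\pi_K$. Correlation within a group is unrestricted. Write $m_{[k]}$ for the $k$th block of $m$. The integral in \eqref{pen} factorizes, so
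\[
P_r(m)=\sum_{k=1}^KP_{r,k}(m_{[k]}).
\]
Standardize each group so that its covariance is the identity. By Legendre duality (see \eqref{dual} below), the minimizer of $r\|t-b\|^2/2+P_{r,k}(b)$ over $b$ is the posterior mean of $\beta_{[k]}$ given an observation $t\sim N(\beta_{[k]},r^{-1}I)$. If $\pi_k$ is rotation invariant and nondegenerate, this map has the form $t\mapsto\Theta(\|t\|)\,t/\|t\|$. On its range,
\[
P_{r,k}(b)-P_{r,k}(0)=r\int_0^{\|b\|}\{\Theta^{-1}(u)-u\}\rd u .
\]
Up to the factor $r$, this is the group penalty that She (2012) associates with $\Theta$.

\begin{example}[Smoothed hard-ridge]\label{hr}
Let the groups have a fixed size $d$, let $K\to\infty$, and let $\pi_k=(1-\rho)\delta_0+\rho N(0,(\rho p)^{-1}I_d)$ with $0<\rho<1$. Put $\nu=\rho p/r$. Bayes' formula gives
\[
\Theta(t)=\frac t{1+\nu}\left[1+\frac{1-\rho}\rho\Big(1+\frac1\nu\Big)^{d/2}\exp\Big\{-\frac{rt^2}{2(1+\nu)}\Big\}\right]^{-1}.
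\]
The hard-ridge rule multiplies $t/(1+\nu)$ by an indicator that $|t|$ exceeds a threshold. Here that indicator is replaced by a logistic function of $t^2$. Under (A2)--(A4), Theorem \ref{sep} shows that this rule attains the Bayes risk when used in \eqref{sphere}.
\end{example}

\section{Choice of the Penalty}

The prior is rarely known. The normalization in \eqref{pen} makes the training criterion comparable across priors, so it can also select the penalty. Let $\pi^{(1)},\dots,\pi^{(N)}$ be any nonrandom probability measures on $\R^p$. Let $F^{(j)}$ and $\tilde F^{(j)}$ be the criteria built from $\pi^{(j)}$.

\begin{theorem}\label{select}
Assume (A1)--(A3) and $\log N=o(n)$. Suppose that $\pi\le e^{o(n)}\pi^{(j)}$, as measures, for some $j$. Then Theorem \ref{main} holds with $\min_jF^{(j)}$ in place of $F$. Under (A4) it also holds with $\min_j\tilde F^{(j)}$. In both cases $\beta^*$ is the posterior mean under the true prior $\pi$.
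\end{theorem}

In Example \ref{hr} with $\rho$ unknown, take the candidates $\rho'\in\{1/n,\dots,(n-1)/n\}$. For the largest $\rho'\le\rho$, the density ratio of the true prior to the candidate is at most $(\rho/\rho')^{K(1+d/2)}=O(1)$. Joint minimization over the coefficients and the thresholding rule therefore matches the Bayes estimator that knows $\rho$.

\section{Conclusion}

With a suitable loss and penalty, penalized estimation in a GLM attains the Bayes risk under arbitrary collinearity and arbitrary dependence among the coefficients. For logistic regression with independent groups, a separable penalty and one norm constraint suffice.

The results have limits. They require Gaussian predictors with known covariance and a known response model. They exclude links with $\E[\zeta\,|\,y]=0$, such as phase retrieval. They also give no polynomial-time algorithm. The Bayes risk is believed to be computationally out of reach in some of the regimes covered (Barbier et al., 2019), and for a general prior the penalty itself may be expensive to evaluate.

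\appendix
\section{Proof of Theorem \ref{main}}

Replacing $\beta$ by $\Sigma^{1/2}\beta$, we assume $\Sigma=I$. The design $X$ then has i.i.d.\ standard normal entries, and $\|X\|_{\rm op}\le C\sqrt n$ with probability tending to one. Constants $C$ may depend on $L$ and $C_0$. The symbols $g,g',\bz$ denote independent standard normal vectors. Put $s(y)=\operatorname{sgn}\E[\zeta\,|\,y]$ and $c_1=\E[\zeta s(y)]>0$, with $(\zeta,y)$ as in (A2). By (A1), $\|\beta\|\to1$ in $L^2$.

Write $F=\mathcal L+I$ for the two terms in \eqref{crit}. The formula for $I$ makes sense on all of $\R^p$. We use four elementary facts.

First, if $\psi:\R\to\R$ is $2L$-Lipschitz and $v,v'\ge0$ are bounded, then
\begin{equation}\label{holder}
\big|\log\E e^{\psi(\sqrt v\zeta)}-\log\E e^{\psi(\sqrt{v'}\zeta)}\big|\le C|v-v'|^{1/2}.
\end{equation}
To see this, write the variable with larger variance as the other plus an independent $N(0,|v-v'|)$ variable. It follows that $\ell_v(y,z)$, which is $L$-Lipschitz in $z$, is $\frac12$-H\"older in $v$.

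Second, for $V\ge0$ let $M_V\ell(\omega)=\min_u\{\ell(\omega+Vu)+V\|u\|^2/2\}$ be the Moreau envelope. For a scalar $L$-Lipschitz $\ell$, the minimum is attained at some $|u|\le L$. Put $\bar f_v(y\,|\,\omega)=\E\bar f(y\,|\,\omega+\sqrt v\zeta)$. A Gaussian shift in \eqref{loss} gives
\begin{equation}\label{moreau}
\ell_v(y,z)=\max_{|u|\le L}\Big\{-\log\bar f_v(y\,|\,z-vu)-\frac{vu^2}2\Big\},\quad\text{so}\quad M_v\ell_v\ge-\log\bar f_v .
\end{equation}

Third, let $\Lambda_r(h)=\log\int e^{h^Tb-r\|b\|^2/2}\pi(\mathrm db)$. Shifting $h$ in \eqref{pen} gives
\begin{equation}\label{dual}
P_r(m)+r\|m\|^2/2=\sup_h\{h^Tm-\Lambda_r(h)\}.
\end{equation}
Since $\E e^{\Lambda_{\kappa^2}(\kappa g)}=1$, we obtain
\begin{equation}\label{wills}
\E\sup_me^{\kappa g^Tm-\kappa^2\|m\|^2/2-P_{\kappa^2}(m)}\le1,\qquad
\E\sup_me^{\kappa g^Tm-\kappa^2/2-I(m)}\le1,
\end{equation}
the second for $\kappa^2\le(L+1)^2n$.

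Fourth, let $\mathsf Q$ be the product of the Gaussian law of $X$ and $\mu^{\otimes n}$. The data have density $Z=\int\prod_if(y_i\,|\,x_i^Tb)\,\pi(\mathrm db)$ with respect to $\mathsf Q$. For any function $G\ge0$ of the data, Markov's inequality gives
\begin{equation}\label{markov}
\mathbb P(G>tZ)\le t^{-1}\int G\rd\mathsf Q .
\end{equation}
This is the coding inequality of Barron (1985).

The first lemma bounds the exponential moment of a minimized criterion whose loss and penalty may both be nonconvex. The exponential use of Gordon's inequality is due to Stojnic (2013). Montanari and Zhou (2022) use Gordon's inequality in a related way to control empirical distributions of projections. Here we decompose into permutation orbits, and use the fact that the distance to an orbit has a log-concave distribution function.

\begin{lemma}\label{compare}
Fix $L$, $V_0$ and a sequence $\delta_k\to0$. Let $\ell(z)=\sum_{i=1}^k\ell_i(z_i)$ with each $\ell_i$ $L$-Lipschitz, and let $q\in[0,1]$ and $V\in[0,V_0]$. There is a list $\mathcal K$ of $e^{o(k)}$ numbers in $[0,(L+1)\sqrt k]$, depending only on these quantities, with the following property. Let $\mathcal M\subset\R^d$ satisfy $|\|m\|^2-q|\le\delta_k$ for all $m\in\mathcal M$, let $D:\mathcal M\to(-\infty,\infty]$, and let $X$ be a standard normal $k\times d$ matrix. Then
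\[
\E\sup_{m\in\mathcal M}e^{-\ell(Xm)-D(m)}\le e^{o(k)}\,\Phi\sum_{\kappa\in\mathcal K}W(\kappa),
\]
where
\[
\Phi=\prod_{i=1}^k\E e^{-M_V\ell_i(\sqrt q\zeta)},\qquad
W(\kappa)=\E\sup_{m\in\mathcal M}e^{\kappa g^Tm-\kappa^2(q+V)/2-D(m)}.
\]
The $o(k)$ terms depend only on $L$, $V_0$ and $(\delta_k)$.
\end{lemma}

\begin{proof}
We may assume $\ell_i(0)=0$. Taking a countable dense subset of the graph of $D$ and using monotone convergence, we may assume that $\mathcal M$ is finite.

We may also assume that all $m$ have the same norm. To arrange this, append to each $m$ a coordinate of size at most $\sqrt{2\delta_k}$, making its squared norm $q+\delta_k$, and append an independent column to $X$. By the Lipschitz property and \eqref{holder}, the left side, $\Phi$ and each $W(\kappa)$ change by factors $e^{o(k)}$. We rename $q+\delta_k$ as $q$.

\emph{Gaussian comparison.} We use the inequality of Gordon (1985) in the following form. Let $m_j$ be finitely many vectors of norm $\sqrt q$, let $U_j$ be compact subsets of the sphere of radius $\kappa$ in $\R^k$, and let $\psi_j$ be continuous. Then
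\[
\min_j\max_{u\in U_j}\{u^TXm_j+\kappa\sqrt q\,\zeta+\psi_j(u)\}
\]
is stochastically at least as large as $\min_j\max_{u\in U_j}\{\kappa g^Tm_j+\sqrt q\,u^T\bz+\psi_j(u)\}$.

For a finite set $O\subset\R^k$, take $j=(m,z)\in\mathcal M\times O$, let $U_j$ be the whole sphere, and let $\psi_j(u)=D(m)-u^Tz$. Applying the decreasing function $x\mapsto e^{-x}$ and taking expectations gives
\begin{equation}\label{g1}
\E\sup_me^{-\kappa\dist(Xm,O)-D(m)}\le e^{\kappa^2V/2}\,W(\kappa)\,\E e^{-\kappa\dist(\sqrt q\bz,O)}.
\end{equation}
Taking instead singletons $U_j$ that run over finer and finer nets of the sphere gives
\begin{equation}\label{g2}
\E\sup_me^{\kappa\|Xm\|-D(m)}\le e^{\kappa^2V/2}\,W(\kappa)\,\E e^{\kappa\sqrt q\|\bz\|}.
\end{equation}

Put $\kappa_1=(L+1)\sqrt k$. If $\|Xm\|>B\sqrt k$, then $-\ell(Xm)\le\kappa_1\|Xm\|-Bk$. By \eqref{g2}, such $m$ contribute at most $e^{(C-B)k}W(\kappa_1)$. Also $\Phi\ge\E e^{-\ell(\sqrt q\bz)}\ge e^{-Ck}$. We fix $B=B(L,V_0)$ so that this contribution is at most $\Phi W(\kappa_1)$.

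\emph{Orbits.} Fix $\epsilon>0$. By the Arzel\`a--Ascoli theorem, the indices split into at most $N_\epsilon$ classes such that $|\ell_i(t)-\ell_{i'}(t)|\le\epsilon(1+t^2)$ for all $t$ whenever $i,i'$ are in the same class. Consider the points of $(\epsilon\mathbb Z)^k$ of norm at most $B\sqrt k$, and their orbits under permutations within classes. An orbit is determined by how often each value occurs in each class. So the number of orbits is at most $(k+1)^{N_\epsilon(2B\sqrt k/\epsilon+1)}=e^{o(k)}$.

If $\|Xm\|\le B\sqrt k$, round its entries toward zero and let $O$ be the orbit of the result. With $\ell_O=\max_O\ell$, we have
\begin{equation}\label{round}
\ell(Xm)\ge\ell_O+\kappa\dist(Xm,O)-C\epsilon k\qquad\text{for all }\kappa\in[0,L\sqrt k].
\end{equation}

\emph{Choice of $\kappa$.} Let $\Delta=\dist(\sqrt q\bz,O)$ and $\Psi(t)=\mathbb P(\Delta\le t)$. By the rearrangement inequality, $\Delta=\|\sqrt q\bz^\uparrow-z^\uparrow\|$, where $z\in O$ and the arrow denotes sorting within classes. The law of $\bz^\uparrow$ is a Gaussian restricted to a convex cone, so it is log-concave. The set $\{(x,t):\|\sqrt qx-z^\uparrow\|\le t\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $\log\Psi$ is concave.

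Let $H(t)=\max_{0\le\kappa\le L\sqrt k}(\kappa t-\kappa^2V/2)$. The function $\log\Psi(t)-\kappa t+\kappa^2V/2$ is concave in $t$ and convex in $\kappa$. By the minimax theorem, some $\kappa=\kappa_O\in[0,L\sqrt k]$ satisfies
\[
e^{\kappa^2V/2}S=\sup_t\Psi(t)e^{-H(t)}\le\E e^{-H(\Delta)},\qquad\text{where }S=\sup_t\Psi(t)e^{-\kappa t}.
\]
The inequality holds because $H$ is nondecreasing. Since $\mathbb P(e^{-\kappa\Delta}\ge x)\le S/x$ for $0<x\le1$, we have $\E e^{-\kappa\Delta}\le S\{1+\log(1/S)\}$. Taking $t=(B+3)\sqrt k$ shows that $S\ge e^{-Ck}$. Hence
\begin{equation}\label{kap}
e^{\kappa_O^2V/2}\,\E e^{-\kappa_O\Delta}\le Ck\,\E e^{-H(\Delta)}.
\end{equation}

Finally, $M_V\ell(\omega)\le\ell(z)+H(\|z-\omega\|)$ for all $z,\omega\in\R^k$. To check this, let $\kappa$ attain $H(\|z-\omega\|)$, take $u$ of norm $\kappa$ pointing from $\omega$ to $z$, and use that $\ell$ is $L\sqrt k$-Lipschitz. Therefore $e^{-\ell_O}\E e^{-H(\Delta)}\le\Phi$.

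By \eqref{g1}, \eqref{round} and \eqref{kap}, the orbit $O$ contributes at most $Cke^{C\epsilon k}\Phi W(\kappa_O)$. Let $\mathcal K$ consist of $\kappa_1$ and all the $\kappa_O$. Summing over orbits and letting $\epsilon\to0$ slowly with $k$ completes the proof.
\end{proof}

The next lemma is the orthogonality property described in the introduction.

\begin{lemma}\label{lower}
Fix $\epsilon\in(0,1)$. Let $\mathbf e$ be a unit vector that is a function of the first $n-\lfloor\epsilon n\rfloor$ observations. Then, uniformly over $\|m\|\le1$,
\[
F(m)\ge-\log Z+\frac{c_1^4}8\,\epsilon n\,\{\mathbf e^T(m-\beta)\}^4-6\eta n-o_P(n).
\]
If $\bar f=f$, this holds with $\eta=0$.
\end{lemma}

\begin{proof}
Call the last $\lfloor\epsilon n\rfloor$ rows new and the others old. For new rows put $\omega_i=x_i^T\mathbf e$, and let $m^\perp=m-(\mathbf e^Tm)\mathbf e$. For $|a|\le1$ define
\[
\varphi_a(\omega,y)=f_{1-a^2}(y\,|\,a\omega),\qquad\bar\varphi_a(\omega,y)=\bar f_{1-a^2}(y\,|\,a\omega).
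\]
With respect to $N(0,1)\otimes\mu$, the first is a probability density. The second has a total mass $M\in[1,e^\eta]$ that does not depend on $a$.

Round $\mathbf e^Tm$ and $\|m^\perp\|^2$ toward zero to multiples $a$ and $w$ of $1/n$. This divides the ball into $O(n^2)$ slices. On a given slice put $v=1-a^2-w$ and
\[
D(m)=\sum_{\rm old}\ell_v(y_i,x_i^Tm)+I(m),\qquad
U=\sup_{\rm slice}\exp\Big\{-\sum_{\rm new}\ell_v(y_i,a\omega_i+x_i^Tm^\perp)-D(m)\Big\}.
\]
By \eqref{holder}, $F(m)\ge-\log U-o_P(n)$ on the slice, uniformly over slices.

\emph{Integrating the new rows.} We work under $\mathsf Q$, with $y$ fixed. The vector $\omega$ is standard normal and independent of $X_{\rm old}$. Given both, the restriction of $X_{\rm new}$ to $\mathbf e^\perp$ is standard normal. Apply Lemma \ref{compare} to the vectors $m^\perp$, with $(q,V)=(w,v)$ and with $D$ minimized over each fiber of $m\mapsto m^\perp$. Using \eqref{moreau}, we get
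\[
\E[U\,|\,X_{\rm old},\omega]\le e^{o(n)}\prod_{\rm new}\bar\varphi_a(\omega_i,y_i)\sum_{\kappa\in\mathcal K}\E_g\sup_{\rm slice}e^{\kappa g^Tm^\perp-\kappa^2(1-a^2)/2-D(m)} .
\]
For fixed $(y,\omega)$, the list $\mathcal K$ does not depend on $X_{\rm old}$.

The variable $g^T\mathbf e$ is independent of all the $g^Tm^\perp$. Also $\E e^{\kappa a\zeta-\kappa|\zeta|/n}\ge e^{\kappa^2a^2/2-C}$, by a Gaussian shift and Jensen's inequality. So each term of the last sum is at most
\begin{equation}\label{free}
C\,\E_g\sup_me^{\kappa g^Tm-\kappa^2/2-D(m)},
\end{equation}
where the supremum is now over all $m$ with $|\|m\|^2-(1-v)|\le3/n$. This expression does not involve $\mathbf e$.

\emph{Integrating the old rows.} For fixed $g$, apply Lemma \ref{compare} to $X_{\rm old}$, with $(q,V)=(1-v,v)$ and cost $I(m)-\kappa g^Tm+\kappa^2/2$. The resulting list $\mathcal K'$ does not depend on $g$. The expectation of \eqref{free} over $X_{\rm old}$ is therefore at most
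\[
e^{o(n)}\prod_{\rm old}\bar f_1(y_i\,|\,0)\sum_{\kappa'\in\mathcal K'}\E\sup_me^{(\kappa g+\kappa'g')^Tm-(\kappa^2+\kappa'^2)/2-I(m)} .
\]
Since $\kappa^2+\kappa'^2\le(L+1)^2n$, each expectation is at most $1$ by \eqref{wills}. Integrating over $\omega$ and $y$ gives, for every $b\in[-1,1]$,
\[
\int U\prod_{\rm new}\frac{\bar\varphi_b(\omega_i,y_i)}{\bar\varphi_a(\omega_i,y_i)}\rd\mathsf Q\le e^{\eta n+o(n)}.
\]
Apply \eqref{markov} with $t=e^{\sqrt n}$. Under the true law, with probability tending to one,
\begin{equation}\label{llr}
-\log U\ge-\log Z+\sum_{\rm new}\log\frac{\bar\varphi_b(\omega_i,y_i)}{\bar\varphi_a(\omega_i,y_i)}-\eta n-o(n)
\end{equation}
holds for all slices and all multiples $b$ of $1/n$ in $[-1,1]$.

\emph{The likelihood ratio.} The summands in \eqref{llr} are bounded by $C(1+|\omega_i|)$. They are $\frac12$-H\"older in $(a,b)$ with a constant of the same form, and $2L$-Lipschitz in $\omega_i$. Given $\beta$ and the old data they are i.i.d. Chebyshev's inequality on a finite net gives a law of large numbers that is uniform in $(a,b)$. By the same continuity we may take $a=\mathbf e^Tm$ and $b=\mathbf e^T\beta/\|\beta\|$, at a cost $o_P(n)$.

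Rescaling a bivariate standard normal vector by $\|\beta\|$ changes its law by $o_P(1)$ in total variation. So the conditional law of $(\|\beta\|\omega_i,y_i)$ is within $o_P(1)$ of $\varphi_b$. The average of the summands is thus $\int\varphi_b\log(\bar\varphi_b/\bar\varphi_a)+o_P(1)$.

Let $\tau$ be the total variation distance between $\varphi_a$ and $\varphi_b$. We have $\bar\varphi_b\ge\varphi_b$, and $\bar\varphi_a/M$ is within $\eta$ of $\varphi_a$ in total variation. Pinsker's inequality gives
\[
\int\varphi_b\log\frac{\bar\varphi_b}{\bar\varphi_a}\ge2(\tau-\eta)_+^2-\eta\ge2\tau^2-5\eta .
\]
The mean of $\omega s(y)$ under $\varphi_a$ is $ac_1$. By Cauchy--Schwarz, $c_1|a-b|\le\int|\omega|\,|\varphi_a-\varphi_b|\le2\sqrt\tau$. Substituting in \eqref{llr} proves the lemma.
\end{proof}

\begin{lemma}\label{cov}
The posterior covariance matrix $\Omega$ of $\beta$ satisfies $\E\|\Omega\|_{\rm op}\to0$.
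\end{lemma}

\begin{proof}
Let $w$ be a top unit eigenvector of $\Omega$, and let $k=\lfloor\epsilon n\rfloor$. Consider the statistic
\[
(c_1k)^{-1}\sum_{i=n+1}^{n+k}s(y_i)\,x_i^Tw .
\]
Given $\beta$ and the first $n$ observations, its variance is at most $(c_1^2k)^{-1}$. Its conditional mean is bounded by $1/c_1$, and equals $w^T\beta+o_P(1)$ because $\|\beta\|\to1$. So it estimates $w^T\beta$ consistently in $L^2$, and $\E\{w^T(\beta-\beta^*_{n+k})\}^2\to0$. Hence
\[
\E\|\Omega\|_{\rm op}=\E\{w^T(\beta-\beta^*)\}^2\le R_n-R_{n+k}+o(1).
\]
Now let $\epsilon\downarrow0$ and use (A3).
\end{proof}

The last lemma adapts the recursive covering that Belius (2022) used for spin glasses. We also need to control the norm of the point it produces.

\begin{lemma}\label{upper}
$\inf_{\|m\|\le1}\{F(m)+\lambda n\|m\|^2\}\le-\log Z+\lambda n\|\beta^*\|^2+o_P(n)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event $\|X\|_{\rm op}\le C\sqrt n$.

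\emph{Truncation.} By \eqref{dual}, $I$ is the convex conjugate of
\[
\Lambda(h)=\inf_{0\le r\le(L+1)^2n}\{\Lambda_r(h)+r/2\}.
\]
This function is finite and convex, and $\Lambda(0)\le0$. With $\beta^\circ=\E\beta$, Jensen's inequality and (A1) give $\Lambda(h)\ge h^T\beta^\circ$. Thus $I\ge0$, $I(\beta^\circ)=0$ and $\|\beta^\circ\|\le1$. For $A\ge1$, put
\[
I^A(m)=\sup_{\|h\|\le An}\{h^Tm-\Lambda(h)\}=\min_{m'}\{I(m')+An\|m-m'\|\}.
\]

Given $m$ in the unit ball, let $m'$ attain this minimum and put $\delta=\|m-m'\|$. Let $m''$ be the first point of the unit ball on the segment from $m'$ to $\beta^\circ$. Convexity gives $I(m'')\le I(m')$. Also $\|m'-m''\|^2\le(\|m'\|^2-1)_+$, so $\|m-m''\|\le3\sqrt\delta$. On $\mathcal E$, the function $\mathcal L(m)+\lambda n\|m\|^2$ is $\frac12$-H\"older on the ball with constant $Cn$. So replacing $I$ by $I^A$ lowers the infimum by at most $n\sup_{\delta\ge0}(C\delta^{1/4}-A\delta)$. This supremum tends to $0$ as $A\to\infty$. It is therefore enough to prove the lemma with $I^A$ in place of $I$, for fixed $A$.

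\emph{Covering.} Fix $\alpha\in(0,1)$. We build a forest whose nodes are pairs $(E,m)$, where $E$ is a subspace and $m$ belongs to an $\alpha$-net of the unit ball of $E$. The roots have $E=\operatorname{span}(\beta)$.

At a node $(E,m)$, let $v=1-\|m\|^2$. Let $u\in[-L,L]^n$ collect the maximizers in \eqref{loss} at the points $(y_i,x_i^Tm)$. Let $(h,r)$ attain $I^A(m)$ to within $1$. Put
\[
E^+=E+\operatorname{span}(h,X^Tu).
\]
The children of the node are the pairs $(E^+,m')$, with $m'$ in the net of $E^+$. We stop at depth $\lceil4/\alpha^2\rceil$. We take the nets to be images of fixed nets under Gram--Schmidt bases. The nodes are then indexed by a nonrandom set whose size $N_\alpha$ depends only on $\alpha$.

Write $\Pi$ for orthogonal projections. The cell of a node is
\[
\mathcal C=\big\{b:\ |\|b\|-1|\le\alpha,\ \|\Pi_{E^+}b-m\|\le3\alpha\big\}.
\]
The cells cover the shell $\{|\|b\|-1|\le\alpha\}$. Indeed, given $b$ in the shell, descend by always choosing $m$ within $2\alpha$ of $\Pi_Eb$. The increments $\Pi_{E^+}b-\Pi_Eb$ are orthogonal, and their squared norms sum to at most $4$. So one of them has norm at most $\alpha$.

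\emph{Mass of a cell.} Fix a node. Since $h\in E^+$, every $b\in\mathcal C$ satisfies $h^Tb-r\|b\|^2/2\ge h^Tm-r/2-CA\alpha n$. Hence
\begin{equation}\label{mass}
\pi(\mathcal C)\le\exp\{-I^A(m)+CA\alpha n+1\}.
\end{equation}

Let $\psi(z)=\sum_i\log\bar f(y_i\,|\,z_i)-u^T(z-Xm)$. This function is $2L\sqrt n$-Lipschitz, and the choice of $u$ gives $\E_{\bz}e^{\psi(Xm+\sqrt v\bz)}=e^{-\mathcal L(m)}$. For $b\in\mathcal C$, put $b^\perp=b-\Pi_{E^+}b$, so that $\|b^\perp\|^2=v+O(\alpha)$. Since $X^Tu\in E^+$ and $f\le\bar f$, on $\mathcal E$ we have
\begin{equation}\label{lik}
\sum_i\log f(y_i\,|\,x_i^Tb)\le\psi(Xm+Xb^\perp)+C\alpha n .
\end{equation}

Let $\mathcal U$ be the span of the vectors $u$ at the node and its ancestors. The node is determined by $\beta$, $y$ and finitely many products of $X$ or $X^T$ with vectors, each vector being a function of earlier outcomes. The response depends on $X$ only through the first product, $X\beta$. Condition on all these quantities and on $X\Pi_{E^+}$. By Gaussian conditioning, as in Bolthausen (2014), the block $\Pi_{\mathcal U}^\perp X\Pi_{E^+}^\perp$ remains standard normal. Moreover $\Pi_{\mathcal U}X\Pi_{E^+}^\perp=0$, because $X^T\mathcal U\subset E^+$.

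So $Xb^\perp$ has the conditional law of $\|b^\perp\|\Pi_{\mathcal U}^\perp\bz$. The dimension of $\mathcal U$ is bounded, so restoring the component $\Pi_{\mathcal U}\bz$ costs a factor $e^{O(\sqrt n)}$ by Jensen's inequality. Together with \eqref{holder}, this bounds the conditional mean of $e^{\psi(Xm+Xb^\perp)}$ by $\exp\{-\mathcal L(m)+C\sqrt\alpha n+o(n)\}$.

Let $Z_{\mathcal C}$ be the part of the integral $Z$ over $\mathcal C$. Combine the last bound with \eqref{mass} and \eqref{lik}, and apply Markov's inequality conditionally. With probability tending to one, all $N_\alpha$ nodes satisfy
\begin{equation}\label{cell}
\log Z_{\mathcal C}\le-\mathcal L(m)-I^A(m)+CA\sqrt\alpha n+o(n).
\end{equation}

\emph{A heavy cell.} By (A1), the posterior mass of the shell tends to $1$ in probability. So with probability tending to one, some cell has $Z_{\mathcal C}\ge Z/(2N_\alpha)$. Let $\bar b$ be the posterior mean conditional on this cell. By Cauchy--Schwarz and Lemma \ref{cov},
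\[
\|\bar b-\beta^*\|^2\le2N_\alpha\|\Omega\|_{\rm op}=o_P(1).
\]
Since $\|\Pi_{E^+}\bar b-m\|\le3\alpha$, we get $\|m\|\le\|\beta^*\|+3\alpha+o_P(1)$. Combining this with \eqref{cell} and letting $\alpha\downarrow0$ proves the lemma.
\end{proof}

We can now prove the theorem. Fix $\epsilon\in(0,1)$. Let $\beta^-=\beta^*_{n-\lfloor\epsilon n\rfloor}$ and $\mathbf e=\beta^-/\|\beta^-\|$, with any fixed choice of $\mathbf e$ if $\beta^-=0$. Write $\hat\beta=\hat\beta_\lambda$. Lemma \ref{cov} gives $\mathbf e^T(\beta-\beta^*)=o_P(1)$. Lemmas \ref{lower} and \ref{upper}, with $\eta=\lambda^2$, give
\[
\frac{c_1^4\epsilon}8\{\mathbf e^T(\hat\beta-\beta^*)\}^4+\lambda(\|\hat\beta\|^2-\|\beta^*\|^2)\le7\lambda^2+o_P(1).
\]
Both $\|\beta^*\|$ and $\|\beta^-\|$ are at most $1+o_P(1)$. Therefore
\begin{equation}\label{two}
\|\hat\beta\|^2-\|\beta^*\|^2\le7\lambda+o_P(1),\qquad|\mathbf e^T(\hat\beta-\beta^*)|\le\gamma(\lambda,\epsilon)+o_P(1),
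\end{equation}
where $\gamma(\lambda,\epsilon)\to0$ as $\lambda\downarrow0$ for fixed $\epsilon$. Now use the identity
\[
\|\hat\beta-\beta^*\|^2=\|\hat\beta\|^2-\|\beta^*\|^2-2(\hat\beta-\beta^*)^T\beta^--2(\hat\beta-\beta^*)^T(\beta^*-\beta^-).
\]
With \eqref{two}, it yields
\[
\tfrac12\|\hat\beta-\beta^*\|^2\le7\lambda+2\gamma(\lambda,\epsilon)+2\|\beta^*-\beta^-\|^2+o_P(1).
\]
The left side is uniformly integrable, and $\E\|\beta^*-\beta^-\|^2=R_{n-\lfloor\epsilon n\rfloor}-R_n$. Take expectations and let $n\to\infty$, then $\lambda\downarrow0$, then $\epsilon\downarrow0$. By (A3), this proves \eqref{concl}. \qed

\section{Proofs of Theorems \ref{sep} and \ref{select}}

Assume (A4). For $q\in[0,1]$, $v=1-q$ and $V\ge0$, define
\begin{align*}
\chi_y(q,V)&=\log\E\exp\{-M_V\ell_v(y,\sqrt q\zeta)\}-\log f_1(y\,|\,0),\\
\Gamma(q,V)&=\tfrac12J(q)(V-v)-\int\chi_y(q,V)f_1(y\,|\,0)\,\mu(\mathrm dy).
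\end{align*}
On compact sets, $\chi_y$ is bounded and H\"older uniformly in $y$. This follows from \eqref{holder} and the fact that $M_V\ell_v$ is $(L^2/2)$-Lipschitz in $V$. The function $J$ is continuous by dominated convergence, so $\Gamma$ is continuous.

The score $\partial_\omega\log f_v(y\,|\,\omega)$ is the conditional mean of $\partial_\xi\log f(y\,|\,\xi)$ given $(y,\omega)$, where $\xi=\omega+\sqrt v\zeta$. Gaussian integration by parts gives $c_1=\E[s(y)\,\partial_\xi\log f(y\,|\,\xi)]$. Hence $c_1^2\le J(q)\le L^2$.

\begin{lemma}\label{gam}
The loss $\ell_v(y,\cdot)$ is convex. Moreover $\Gamma(q,V)\ge0$, with equality only at $V=1-q$.
\end{lemma}

\begin{proof}
We use the inequality of Brascamp and Lieb (1976): under a density proportional to $e^{-G}$ on $\R$ with $G''>0$, one has $\operatorname{Var}(a)\le\E[a'^2/G'']$.

Fix $y$, and put $\phi_v=-\log f_v(y\,|\,\cdot)$ and $u=\phi_v'$. Under the conditional law of $\xi$ given $(y,\omega)$, we have $u=\E\phi'$ and $u'=\E\phi''-\operatorname{Var}(\phi')$. So $|u|\le L$ and $u'\le L$, and the Brascamp--Lieb inequality gives $u'>0$. By \eqref{moreau}, $\ell_v$ is a maximum of convex functions and hence convex.

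For $v>0$, the function $\omega^2/(2v)-\phi_v(\omega)$ is a log-Laplace transform, so $u'\le1/v$. The maximization in \eqref{moreau} is therefore concave. At $z=\omega-vu(\omega)$ its maximizer is $-u(\omega)$. This shows that $M_v\ell_v=\phi_v$, which is also trivially true for $v=0$. Thus $\chi_y(q,v)=0$.

The function $G(V,\omega)=M_V\ell_v(y,\omega)$ is jointly convex. By Pr\'ekopa's theorem, $\chi_y(q,\cdot)$ is concave, so $\Gamma(q,\cdot)$ is convex. The standard identities for Moreau envelopes give
\[
G_V=-G_\omega^2/2,\qquad G_\omega=u\big(\omega-(V-v)G_\omega\big).
\]
By the implicit function theorem, $G$ has bounded continuous second derivatives for $V$ near $v$, taken one-sidedly if $v=0$. At $V=v$,
\[
G_V=-u^2/2,\qquad G_{V\omega}=-uu',\qquad G_{VV}=u^2u'.
\]

Let $\langle\cdot\rangle$ denote expectation under the conditional law of $\omega$ given $y$. Its density is proportional to $e^{-\phi_v(\omega)-\omega^2/(2q)}$, and it is a point mass if $q=0$. At $V=v$ we get $\partial_V\chi_y=\langle u^2\rangle/2$. The Brascamp--Lieb inequality gives
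\[
\partial_V^2\chi_y=\operatorname{Var}(G_V)-\langle G_{VV}\rangle\le-\Big\langle\frac{u^2u'}{1+qu'}\Big\rangle .
\]
Average over $y$, using $\E\langle u^2\rangle=J(q)>0$ and $u'>0$. At $V=v$, the convex function $\Gamma(q,\cdot)$ has value zero, derivative zero and a positive second derivative. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
Consider $m$ with $\tilde F(m)<\infty$. Put $q=\|m\|^2$, $v=1-q$ and $r=nJ(q)>0$. The expression maximized in \eqref{pen} is jointly concave in $(h,r)$ and nondecreasing in $r$. So $r'\mapsto P_{r'}(m)$ is concave and nondecreasing, and it is nonnegative. Let $V(m)/2\ge0$ be its right derivative at $r$, and put $D(m)=P_r(m)-rV(m)/2$. Then
\begin{equation}\label{tangent}
P_{r'}(m)\le D(m)+r'V(m)/2\quad\text{for all }r'\ge0.
\end{equation}
In particular $D(m)\ge0$. Also
\begin{equation}\label{split}
\tilde F(m)=\mathcal L(m)+D(m)+r\{V(m)-v\}/2,
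\end{equation}
and \eqref{tangent} gives
\begin{equation}\label{sandwich}
\tilde F(m)\le F(m)\le\tilde F(m)+(L+1)^2n\,|V(m)-v|/2 .
\end{equation}

On the event $\|X\|_{\rm op}\le C\sqrt n$, we have $\mathcal L(m)\ge-\sum_i\log f(y_i\,|\,0)-Cn$. Jensen's inequality gives $-\log Z\le-\sum_i\log f(y_i\,|\,0)+Cn$. Since $r\ge c_1^2n$, there is a constant $V_0$ such that $V(m)>V_0$ implies $\tilde F(m)\ge-\log Z+n$.

Divide the remaining $m$ into $O(n^2)$ slices by rounding $(\|m\|^2,V(m))$ to multiples $(q,V)$ of $1/n$. These slices do not depend on the data. Apply Lemma \ref{compare} on each slice, with $y$ fixed, loss $\ell_{1-q}$ and cost $D$. By \eqref{tangent} with $r'=\kappa^2$ and the first bound in \eqref{wills}, we have $W(\kappa)\le C$. Integrating over $y$ gives
\[
\int e^{-\sum_i\chi_{y_i}(q,V)}\sup_{\rm slice}e^{-\mathcal L(m)-D(m)}\rd\mathsf Q\le e^{o(n)}.
\]
Given $\beta$, the $y_i$ are i.i.d., and their law is within $o_P(1)$ of $f_1(\cdot\,|\,0)$ in total variation. Apply \eqref{markov}, the uniform law of large numbers for $\chi_{y_i}$, and \eqref{split}. Uniformly over $m$ with $V(m)\le V_0$, this gives
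\begin{equation}\label{final}
\tilde F(m)\ge-\log Z+n\,\Gamma\big(\|m\|^2,V(m)\big)-o_P(n).
\end{equation}

Let $\hat\beta$ be the estimator based on $\tilde F$, with $\lambda<1/4$. Lemma \ref{upper} and $\tilde F\le F$ give
\[
\tilde F(\hat\beta)+\lambda n\|\hat\beta\|^2\le-\log Z+\lambda n\|\beta^*\|^2+\lambda^2n+o_P(n).
\]
So $V(\hat\beta)\le V_0$ with probability tending to one. By \eqref{final} and $\Gamma\ge0$, the first bound in \eqref{two} holds, and $\Gamma(\|\hat\beta\|^2,V(\hat\beta))\le2\lambda+o_P(1)$.

By Lemma \ref{gam} and compactness, $|V(\hat\beta)-(1-\|\hat\beta\|^2)|\le\gamma_0(\lambda)$ with probability tending to one, where $\gamma_0(\lambda)\to0$ as $\lambda\downarrow0$. Then \eqref{sandwich} gives
\[
F(\hat\beta)\le-\log Z+\{2\lambda+C\gamma_0(\lambda)\}n+o_P(n).
\]
Here $L$, and hence $C$, does not depend on $\lambda$. Lemma \ref{lower} with $\eta=0$ and Lemma \ref{cov} now give the second bound in \eqref{two}. The rest of the proof of Theorem \ref{main} applies unchanged.
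\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
The lower bounds in Lemma \ref{lower} and \eqref{final} use the penalty only through \eqref{wills}, \eqref{tangent} and $P_r\ge0$. These hold for the penalty built from any probability measure, and the error terms do not depend on that measure. In \eqref{markov}, $Z$ remains the true density of the data. Taking $t=Ne^{\sqrt n}=e^{o(n)}$ there makes both lower bounds hold for all candidates at once.

For a candidate with $\pi\le e^{o(n)}\pi^{(j)}$, definition \eqref{pen} gives $P_r^{(j)}\le P_r+o(n)$, uniformly in $r$ and $m$. Hence $F^{(j)}\le F+o(n)$, and under (A4) also $\tilde F^{(j)}\le F+o(n)$. So Lemma \ref{upper} holds for the criteria minimized over $j$. The two preceding proofs now apply to the selected candidate.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} Advani, M., Ganguli, S., 2016. An equivalence between high dimensional Bayes optimal inference and M-estimation. NeurIPS; arXiv:1609.07060.
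\bibitem{Au} Aubin, B., Krzakala, F., Lu, Y.M., Zdeborov\'a, L., 2020. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. NeurIPS.
\bibitem{Ba} Barbier, J., Krzakala, F., Macris, N., Miolane, L., Zdeborov\'a, L., 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. 116.
\bibitem{Br} Barron, A.R., 1985. Logically smooth density estimation. Ph.D. thesis, Stanford University.
\bibitem{Be} Bean, D., Bickel, P.J., El Karoui, N., Yu, B., 2013. Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. 110.
\bibitem{Bl} Belius, D., 2022. High temperature TAP upper bound for the free energy of mean field spin glasses. Preprint.
\bibitem{Bo} Bolthausen, E., 2014. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys. 325.
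\bibitem{BL} Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. 22.
\bibitem{CF} Celentano, M., Fan, Z., Lin, L., Mei, S., 2023. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.
\bibitem{CM} Celentano, M., Montanari, A., 2022. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. 50.
\bibitem{Go} Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel J. Math. 50.
\bibitem{Gr} Gribonval, R., 2011. Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process. 59.
\bibitem{Kr} Krzakala, F., Manoel, A., Tramel, E.W., Zdeborov\'a, L., 2014. Variational free energies for compressed sensing. IEEE ISIT.
\bibitem{Li} Liu, S.X., Adhikari, T., Pandit, P., 2026. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
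\bibitem{MZ} Montanari, A., Zhou, K., 2022. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint.
\bibitem{Pr} Pr\'ekopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34.
\bibitem{QS} Qiu, J., Sen, S., 2023. The TAP free energy for high-dimensional linear regression. Ann. Appl. Probab. 33; arXiv:2203.07539.
\bibitem{Sh} She, Y., 2012. An iterative algorithm for fitting nonconvex penalized generalized linear models with grouped predictors. Comput. Statist. Data Anal. 56; arXiv:0911.5460.
\bibitem{St} Stojnic, M., 2013. Lifting/lowering Hopfield models ground state energies. Preprint.
\bibitem{Ta} Tan, B., Yang, A., Rush, C., 2026. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{Vi} Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., Krzakala, F., 2025. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
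\bibitem{YL} Yu, Z., Liu, J., 2025. Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768.
\end{thebibliography}

\end{document}
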